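\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Eb}{\mathrm{E}}
\newcommand{\Pb}{\mathrm{P}}
\newcommand{\Rk}{\mathcal{R}}

\begin{document}
\title{Prediction time against accuracy in recursive nonparametric regression with functional covariate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study how accurately a real response can be predicted from a curve, after $n$ observations, when a prediction may read the memory only $T$ times. The curve has independent log-concave scores in a known basis, with variances of order $j^{-b}$, $b>1$; Brownian motion has $b=2$. The regression operator is bounded and H\"older of order $\beta\le1$, and the noise has bounded variance. We construct a recursive estimator, updated in polylogarithmic time, that predicts at curves not known in advance with mean square error $O([(\ln n)^b\ln T]^{-\beta})$. For $\ln n\le T\le n$, this order is optimal in two classes of algorithms whose numerical conditioning is polynomial in $T$. Those of the first class store weighted averages and process them in any way. Those of the second fit, by any method, polynomially many pieces, each described by a number of bits polynomial in $T$. In both classes, the minimax rate needs a power of $n$ reads per prediction. With $\ln n$ reads, the estimator already has a better worst-case rate than every nonnegative kernel estimator whose semi-norm and bandwidths do not depend on the responses. For Gaussian curves the basis can be estimated.
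\end{abstract}

\noindent{\it Keywords~:} Functional data, recursive estimators, regression function, quadratic error, computational time, lower bounds.\\
\noindent{\it MSC~:} 62G08,~~62R10,~~62L12,~~68Q17.

\section{Introduction}
Many data sets consist of curves that arrive one after another, such as daily pollution profiles or yearly temperature records. Functional data analysis treats each curve as one element of a function space; see \citet{RS} and \citet{FV}. When the curves form a stream, a method is judged by its error and also by the time it takes to absorb an observation and to issue a prediction.

We consider the model
\[
Y=r(\X)+\varepsilon,\qquad \Eb(\varepsilon\mid\X)=0,
\]
where $Y$ is real and $\X$ belongs to a separable Hilbert space $\mathcal E$. From independent copies $(\X_i,Y_i)_{i\le n}$, the operator $r$ is usually estimated by a local average
\begin{equation}\label{kernel}
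\frac{\sum_{i=1}^n\gamma_iK(\|\chi-\X_i\|_*/h_i)\,Y_i}{\sum_{i=1}^n\gamma_iK(\|\chi-\X_i\|_*/h_i)},
\end{equation}
with a kernel $K\ge0$, a semi-norm $\|\cdot\|_*$, bandwidths $h_i$ and weights $\gamma_i\ge0$. Equal bandwidths and weights give the estimator of \citet{FV}. \citet{ACT} fix $h_i$ and $\gamma_i$ when observation $i$ arrives, which makes \eqref{kernel} recursive, and \citet{AT} extend this to dependent curves. In the experiments of \citet{ACT} the recursive version is faster and less accurate, and the user is left to choose between the two. Moreover, the recursion holds at a curve $\chi$ fixed beforehand. At a new curve, all $n$ terms of \eqref{kernel} have to be computed. This raises the question of whether speed and accuracy really conflict, and of what error can be reached in a given time.

In finite dimension there is little conflict: the trees of \citet{KO} are updated in logarithmic time and have a nearly optimal rate. The memory needed by one-pass estimators with a real covariate is determined by \citet{QL}. In metric spaces, \citet{GW} shorten nearest neighbour predictions by using prototypes. For functional covariates, lower bounds without a time constraint are given by \citet{Mas} at a fixed curve and by \citet{Meister} over classes of designs. For the integrated error under a fixed law, \citet{AGM} study Hermite approximations of Lipschitz maps, and \citet{Liu} obtains sharp minimax rates under product measures. To our knowledge, the best error as a function of the prediction time has not been determined for a functional covariate.

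The present paper determines it in two broad classes of algorithms, for $\beta$-H\"older operators and curves with independent log-concave scores of variances $\asymp j^{-b}$ in a known basis. With $T$ memory reads per prediction, $\ln n\le T\le n$, the optimal mean square error is of order
\begin{equation}\label{psi}
\psi_{n,T}:=\big[(\ln n)^b\,\ln T\big]^{-\beta}.
\end{equation}
A single recursion attains \eqref{psi} for all $T$, so that $T$ can be chosen at prediction time. The estimators \eqref{kernel}, tuned without the responses, cannot improve on $(\ln n)^{-b\beta}$, which the new estimator reaches with two reads. The endpoint $T=n$ is the unconstrained minimax rate, for which we claim no novelty. We do not prove a matching lower bound for completely unrestricted algorithms; Section \ref{time} gives a weaker one.

Several ingredients have earlier sources. Online averages of random partitions appear in \citet{LRT}. Signed combinations of bandwidths go back to \citet{SS}, and \citet{CKU} apply them to random forests in order to exploit higher smoothness. Here no derivative beyond the first is assumed, and the number of bandwidths grows with $T$. Signed combinations of anisotropic grids are used by \citet{GSZ}. Our first class of algorithms is modelled on the statistical queries of \citet{Kearns}. The size restriction in the second is in the tradition of the bounded coefficients of \citet{Morgenstern}.

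Section 2 introduces the estimator and states the results. Section 3 discusses Brownian curves, the estimation of the basis and the scope of the lower bounds. Section 4 contains the proofs.

\section{Functional regression estimation}
\subsection{Notations and assumptions}
Let $\mu$ be the law of $\X$ and $\|\cdot\|$ the norm of $\mathcal E$. We write $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$ for the inner product and norm of $L^2(\mu)$. Throughout, $n\ge3$ and $T$ are integers, and the following assumptions are in force.
\begin{description}
\item[H1] There is a known orthonormal basis $(e_j)_{j\ge1}$ in which the scores $\langle\X,e_j\rangle$ are independent and centred, with log-concave densities. Their variances lie in $[c_1j^{-b},c_2j^{-b}]$, where $b>1$ and $c_2\ge c_1>0$ are known.
\item[H2] $\Eb(Y^2\mid\X)\le1$, and $|r(x)|\le1$ and $|r(x)-r(y)|\le\|x-y\|^\beta$ for all $x,y\in\mathcal E$, where $0<\beta\le1$.
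\end{description}
Every centred Gaussian process with eigenvalues of order $j^{-b}$ has the structure of {\bf H1} in its Karhunen--Lo\`eve basis. The constants $1$ in {\bf H2} are a normalization. Our estimator uses neither $\beta$ nor the densities of the scores.

An estimator may use random numbers independent of the data, which we call its \emph{seed}. Its risk is
\[
\Rk(\widehat r\,):=\sup\Eb\big[(\widehat r(\X)-r(\X))^2\big],
\]
where $\X$ is a new curve. The law $\mu$ is fixed, and the supremum is over the conditional laws of $Y$ that satisfy {\bf H2}.

\paragraph{Random grids.}
Put $u_j(x)=j^{b/2}\langle x,e_j\rangle$. Let $\mathcal I_0=\{\R\}$, and for $l\ge1$ let $\mathcal I_l$ be the partition of $\R$ into the intervals $[t2^{-l},(t+1)2^{-l})$, $t\in\mathbb Z$. A \emph{resolution} is a finitely supported sequence $L=(L_j)$ of nonnegative integers. It defines a grid $\mathcal G_L$: two curves are in the same cell when, for every $j$, their coordinates $u_j$ are in the same element of $\mathcal I_{L_j}$.

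For a bandwidth $s>0$ and an integer $J\ge1$, let $\pi_{s,J}$ be the law of the resolution
\[
L_j=\Big\lfloor\log_2\Big(1+\frac{V_j}{sj^b}\Big)\Big\rfloor\quad(j\le J),\qquad L_j=0\quad(j>J),
\]
where the $V_j$ are independent standard exponential variables. Thus
\begin{equation}\label{tail}
\Pb(L_j\ge l)=\exp\{-sj^b(2^l-1)\},\qquad j\le J,\ l\ge0.
\end{equation}

\paragraph{The recursion.}
Fix $C_0>0$ and set $h_i=C_0[\ln(i+1)]^{-b}$ and $J_i=\lceil\ln^2(i+1)\rceil$. Each pair $(L,A)$ with $A\in\mathcal G_L$ has a register holding a count $N$ and a mean $Z$, both initially zero. When $(\X_i,Y_i)$ arrives, draw $L$ from $\pi_{h_i,J_i}$, find the cell $A\in\mathcal G_L$ that contains $\X_i$, and update this one register:
\[
N\leftarrow N+1,\qquad Z\leftarrow Z+(Y_i-Z)/N.
\]
Only the nonempty registers are stored. Let $Z_n(L,\chi)$ be the mean held after $n$ steps for the cell of $\mathcal G_L$ containing $\chi$, truncated to $[-1,1]$.

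\paragraph{The prediction.}
Given a budget $2\le T\le n$, put
\[
h=h_{\lceil n/2\rceil},\quad J=J_{\lceil n/2\rceil},\quad k=\lceil(\ln T)/40\rceil,\quad M=\lfloor T/k\rfloor.
\]
Draw independent resolutions $L^{m,t}$ with laws $\pi_{mh/k,J}$, and define
\begin{equation}\label{est}
r_n^{[T]}(\chi):=\sum_{m=k}^{2k-1}\frac{a_m}{M}\sum_{t=1}^MZ_n(L^{m,t},\chi),\qquad
a_m=(-1)^{m-k}\binom{m-1}{k-1}\binom{2k-1}{m}.
\end{equation}
All the bandwidths $mh/k$ are at least $h$, so the cells that are read are usually well filled. The signs are chosen so that the bias is nevertheless that of the smaller bandwidth $h/k$.

\paragraph{Two classes of algorithms.}
Fix any $\kappa\ge b+2$. The first class restricts the memory and leaves the prediction rule free. The second leaves the learning method free and restricts the form of the predictor.
\begin{description}
\item[Class $\mathcal A_T$.] The memory consists of countably many averages $\sum_iw_{a,i}Y_i$ with $\sum_i|w_{a,i}|\le1$. The weights may depend on $\X_1,\dots,\X_n$ and the seed. A prediction reads at most $T$ registers. Each address, and the output, is an arbitrary measurable function of $\chi$, of $\X_1,\dots,\X_n$, of the seed and of the values already read. A register equal to one response $Y_i$ is exact. The others carry rounding errors of size at most $T^{-\kappa}$. In this class, the supremum defining $\Rk$ also runs over these errors, which may depend on the sample and the seed but not on $\chi$.
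\item[Class $\mathcal B_T$.] There is a catalogue of at most $2^{T^\kappa}$ measurable functions on $\mathcal E$, which may depend on $\X_1,\dots,\X_n$ and the seed. The estimator is a sum $\sum_a\varphi_a$ of at most $n^\kappa$ \emph{pieces}, chosen from the catalogue by an arbitrary measurable function of the sample and the seed. At every $\chi$, at most $T$ pieces are nonzero and $\sum_a|\varphi_a(\chi)|\le T^\kappa$. Fetching one piece counts as one read.
\end{description}
The class $\mathcal A_T$ contains every method that consults at most $T$ responses per prediction, with all neighbour searches free of charge. In particular, $\mathcal A_n$ contains all estimators. The class $\mathcal B_T$ contains every predictor bounded by $1$ and described by $T^\kappa$ bits, such as a truncated series or a network. It also contains forests of $T$ trees, however they are trained, with at most $n$ leaves and depth $T$, when splits and leaf values in $[-1,1]$ are coded on $T$ bits. There, a piece is a leaf.

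\subsection{Main results}
We count arithmetic operations, elementary functions, integer parts, comparisons and random draws at unit cost. The positive constants $c,C$ depend at most on $b,c_1,c_2,\beta,\kappa$ and $C_0$.

\begin{thm}\label{upper}
Under {\bf H1}--{\bf H2}, there is $C_*=C_*(b,c_2)$ such that, if $C_0\ge C_*$, then
\[
\Rk\big(r_n^{[T]}\big)\le C\psi_{n,T}\qquad\text{for all }n\ge3\text{ and }2\le T\le n.
\]
The $n$th update takes $O(\ln^3n)$ operations, and a prediction at any curve takes $O(T\ln^3n)$ operations. Each also needs $O(\ln^2n)$ scores of one curve.
\end{thm}

The next two theorems are lower bounds. They are proved with noiseless responses, so the obstruction does not come from the errors $\varepsilon$.

\begin{thm}\label{lowerA}
Under {\bf H1}--{\bf H2}, if $\ln n\le T\le n$, every estimator in $\mathcal A_T$ satisfies $\Rk(\widehat r\,)\ge c\,\psi_{n,T}$.
\end{thm}

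\begin{thm}\label{lowerB}
Assume {\bf H1}--{\bf H2}, and let $S\ge W\ge\max(2,\ln S)$. Suppose that $\widehat r$ is a sum of at most $S$ pieces $\varphi_a$ with $\sum_a|\varphi_a|\le W$, taken from a catalogue of at most $2^W$ functions that does not depend on the responses. Then, whatever the sample size,
\[
\Rk(\widehat r\,)\ge c\big[(\ln S)^b\ln W\big]^{-\beta}.
\]
\end{thm}

Together, these results give the order of the best error for each budget.

\begin{coro}\label{trade}
Under {\bf H1}--{\bf H2}, uniformly for $\ln n\le T\le n$,
\[
\inf_{\widehat r\in\mathcal A_T}\Rk(\widehat r\,)\ \asymp\ \inf_{\widehat r\in\mathcal B_T}\Rk(\widehat r\,)\ \asymp\ \big[(\ln n)^b\ln T\big]^{-\beta}.
\]
The minimax risk over all estimators is of order $(\ln n)^{-(b+1)\beta}$. In either class, budgets $T_n\in[\ln n,n]$ allow this order to be reached if and only if $\liminf_n\ln T_n/\ln n>0$.
\end{coro}

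We now compare with kernel methods. A \emph{local average} is a rule $\sum_iw_i(\chi)Y_i$ with $\sum_i|w_i(\chi)|\le1$, whose weights do not depend on the responses. This includes \eqref{kernel} with principal component, Fourier or derivative semi-norms, and with deterministic or nearest neighbour bandwidths.

\begin{thm}\label{lowerK}
Assume {\bf H1}--{\bf H2}, and let $1\le Q\le n$. If $\widehat r$ is selected among $Q$ local averages by any function of the sample, the same selection being used at every $\chi$, then
\[
\Rk(\widehat r\,)\ge c\big[(\ln n)^b\ln\ln(3Q)\big]^{-\beta}.
\]
\end{thm}

Take $T=\lceil\ln n\rceil$. Then $r_n^{[T]}$ runs in polylogarithmic time, and its risk is negligible compared with that of any local average. This remains true when the local average is chosen by cross validation among polylogarithmically many candidates.

\section{Example and computational aspects}
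\subsection{Brownian curves}
The simulations of \citet{ACT} use Brownian motion on $[0,1]$. It satisfies {\bf H1} with $e_j(t)=\sqrt2\sin((j-\frac12)\pi t)$ and $b=2$. Table \ref{tab} gives the resulting orders for Lipschitz operators. These are asymptotic statements about the worst case. The constants, including the $40$ in the definition of $k$, have not been optimized, and we make no claim about moderate samples.

\begin{table}[h!]
\begin{center}
\begin{tabular}{lll}
estimator & reads per new curve & order of the risk\\ \hline
any local average & up to $n$ & at least $(\ln n)^{-2}$\\
$r_n^{[T]}$ & $2$ & at most $(\ln n)^{-2}$\\
$r_n^{[T]}$ & $\ln n$ & $(\ln n)^{-2}(\ln\ln n)^{-1}$\\
$r_n^{[T]}$ & $\exp\sqrt{\ln n}$ & $(\ln n)^{-5/2}$\\
$r_n^{[T]}$ & $n^\theta$, $0<\theta\le1$ & $(\ln n)^{-3}$ (minimax)
\end{tabular}
\caption{Risk for Brownian curves and $\beta=1$.}\label{tab}
\end{center}
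\end{table}

\subsection{Choice of the basis}
For Gaussian curves, the basis can be replaced by empirical principal components. No gap between the eigenvalues is needed.

\begin{coro}\label{pca}
Let $\X$ be Gaussian and assume {\bf H1}--{\bf H2}, except that $(e_j)$ is unknown. Replace it by the ordered eigenvectors of the empirical covariance operator of $n_0$ additional independent curves. If $C_0\ge C_*(b,2c_2)$, $2\le T\le n$ and $n_0\ge T^{1/4}(\ln n)^{6b}$, then $\Rk(r_n^{[T]})\le C\psi_{n,T}$.
\end{coro}

For a polylogarithmic budget, this pilot sample has polylogarithmic size.

\subsection{Computational time of unrestricted algorithms}\label{time}
Suppose that the memory is any function of the sample, held in at most $n^\kappa$ words of at most $\kappa\ln n$ bits. Suppose also that a prediction is any function of $\chi$ and of $p$ adaptively chosen words. We may truncate it to $[-1,1]$.

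To each sequence of $p$ addresses, associate the piece equal to the prediction where these addresses are requested, and to zero elsewhere. The pieces have disjoint supports, and each is determined by $p$ addresses and their contents. Theorem \ref{lowerB}, with $S=n^{\kappa p}$ and $W=3\kappa p\ln n$, gives
\[
\Rk(\widehat r\,)\ge c\big[(p\ln n)^b\ln(3p\ln n)\big]^{-\beta}.
\]
Hence, even in this model, the minimax rate requires $p\ge c(\ln n/\ln\ln n)^{1/b}$ for large $n$. We do not know whether it requires a power of $n$. Polynomial lower bounds for unrestricted data structures are a long-standing difficulty in complexity theory; see \citet{DGW}.

\section{Proofs}
We use two facts about a real variable $U$ with a log-concave density. The density is at most $(\mathrm{Var}\,U)^{-1/2}$ \citep[Lemma 5.5]{LV}. Also, for Lipschitz $g$,
\begin{equation}\label{poinc}
\mathrm{Var}\,g(U)\le12\,\mathrm{Var}(U)\,\Eb[g'(U)^2]
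\end{equation}
\citep{Bobkov}. Conditioning on an interval preserves log-concavity.

\subsection{Proof of Theorem \ref{upper}}
Let $\Pi_L$ be the conditional expectation given $\mathcal G_L$, acting on $L^2(\mu)$. With $h$ and $J$ as in \eqref{est}, put
\[
K_s=\sum_L\pi_{s,J}(L)\,\Pi_L,\qquad\Lambda=\sum_m|a_m|.
\]
The theorem rests on three lemmas.

\begin{lem}\label{approx}
For every $s>0$,
\[
\langle r,r-K_sr\rangle_\mu=\sum_L\pi_{s,J}(L)\,\|r-\Pi_Lr\|_\mu^2\le C(s+J^{-b})^\beta.
\]
\end{lem}

\begin{lem}\label{bias}
We have $\Lambda^2\le T^{1/9}$, and $\bar r:=\sum_ma_mK_{mh/k}\,r$ satisfies
\[
\|\bar r-r\|_\mu^2\le2\langle r,r-K_{h/k}\,r\rangle_\mu.
\]
\end{lem}

\begin{lem}\label{cells}
There is $C_*(b,c_2)$ such that the following holds when $C_0\ge C_*$. If $s\ge h$ and $L$ has law $\pi_{s,J}$, independently of the memory and of $\X$, then
\[
\Eb\big[(Z_n(L,\X)-\Pi_Lr(\X))^2\big]\le3n^{-1/4}.
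\]
\end{lem}

Let $\tilde r$ be given by \eqref{est} with $\Pi_Lr(\chi)$ in place of $Z_n(L,\chi)$, and write
\[
r_n^{[T]}-r=(r_n^{[T]}-\tilde r)+(\tilde r-\bar r)+(\bar r-r).
\]
By Minkowski's inequality and Lemma \ref{cells}, the mean square of the first term is at most $3\Lambda^2n^{-1/4}\le3n^{-1/8}$.

The second term is a sum of independent centred elements of $L^2(\mu)$. The variance of $\Pi_Lr$ is at most $\Eb\|\Pi_Lr-r\|_\mu^2$, so Lemma \ref{approx} gives
\[
\Eb\|\tilde r-\bar r\|_\mu^2\le C\frac{\Lambda^2}{M}(2h+J^{-b})^\beta\le CkT^{-8/9}(\ln n)^{-b\beta}.
\]

For the third term, Lemmas \ref{approx} and \ref{bias} give $\|\bar r-r\|_\mu^2\le C(h/k+J^{-b})^\beta$. Here $h\le C(\ln n)^{-b}$, $k\ge(\ln T)/40$ and $J^{-b}\le C(\ln n)^{-b-1}$. All three bounds are therefore at most $C\psi_{n,T}$.

Finally, a register is identified by $O(J_n)$ integers, and at most $n$ registers are nonempty. In a balanced search tree, one of them is found or inserted in $O(J_n\ln n)$ operations. An update does this once, and a prediction $kM\le T$ times.\hfill$\square$

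\subsubsection{Proof of Lemma \ref{approx}}
The equality holds because $\Pi_L$ is an orthogonal projection.

First let $g$ be $1$-Lipschitz and depend on finitely many scores. Its derivatives along the $e_j$ satisfy $\sum_j(\partial_jg)^2\le1$ almost everywhere. Given a cell of $\mathcal G_L$, the scores are independent and log-concave, with variances at most $C4^{-L_j}j^{-b}$. The Efron--Stein inequality and \eqref{poinc}, applied in each cell, yield
\[
\|g-\Pi_Lg\|_\mu^2\le C\sum_j4^{-L_j}j^{-b}\,\|\partial_jg\|_\mu^2.
\]
For $j\le J$, \eqref{tail} gives $\Pb(L_j\le l)\le sj^b2^{l+1}$, hence $\Eb\,4^{-L_j}\le4sj^b$. For $j>J$ we have $j^{-b}\le J^{-b}$. Therefore
\[
\Eb\|g-\Pi_Lg\|_\mu^2\le C\tau^2,\qquad\tau^2:=s+J^{-b}.
\]
This extends to every $1$-Lipschitz $g$, which is the limit in $L^2(\mu)$ of its compositions with the finite-dimensional coordinate projections.

Now put $g(x)=\inf_y\{r(y)+\tau^{\beta-1}\|x-y\|\}$. This function is $\tau^{\beta-1}$-Lipschitz. Since $t^\beta\le\tau^\beta+\tau^{\beta-1}t$ for $t\ge0$, we have $0\le r-g\le\tau^\beta$. Thus $\Eb\|r-\Pi_Lr\|_\mu^2\le2\tau^{2\beta}+C\tau^{2\beta-2}\tau^2$.\hfill$\square$

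\subsubsection{Proof of Lemma \ref{bias}}
The scores are independent and the partitions $\mathcal I_l$ are nested, so $\Pi_L\Pi_{L'}=\Pi_{L\wedge L'}$, the minimum being taken in each coordinate. By \eqref{tail}, the minimum of independent resolutions with laws $\pi_{s,J}$ and $\pi_{s',J}$ has law $\pi_{s+s',J}$. Hence $K_sK_{s'}=K_{s+s'}$, and
\[
\bar r=p(K_{h/k})\,r,\qquad p(z):=\sum_{m=k}^{2k-1}a_mz^m.
\]
By the inclusion--exclusion formula, $p(z)$ is the probability of at least $k$ successes in $2k-1$ independent trials of probability $z$:
\[
p(z)=\sum_{i=k}^{2k-1}\binom{2k-1}{i}z^i(1-z)^{2k-1-i}.
\]
Expanding this expression gives $\Lambda\le2^{k-1}\sum_{i\ge k}\binom{2k-1}{i}=8^{k-1}$, so $\Lambda^2\le T^{(\ln64)/40}\le T^{1/9}$.

Markov's inequality for the number of failures gives, on $[0,1]$,
\[
(1-p(z))^2\le1-p(z)\le2(1-z).
\]
The operator $K_{h/k}$ is an average of orthogonal projections, so it is self-adjoint with spectrum in $[0,1]$. The spectral theorem concludes the proof.\hfill$\square$

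\subsubsection{Proof of Lemma \ref{cells}}
Fix $L$ with $\pi_{s,J}(L)>0$ and $A\in\mathcal G_L$ with $\mu(A)>0$, and put $\nu_L=\sum_{i\le n}\pi_{h_i,J_i}(L)$. The count $N$ of the register $(L,A)$ is a sum of independent Bernoulli variables, with mean $\nu_L\mu(A)$. Hence
\[
\Eb\frac1{N+1}=\int_0^1\Eb z^N\,dz\le\int_0^1e^{-\nu_L\mu(A)(1-z)}dz\le\frac1{\nu_L\mu(A)}.
\]
Given which observations reach the register, their responses are independent with the law of $Y$ given $\X\in A$. By {\bf H2}, the conditional mean square error of the register is at most $1/\max(N,1)\le2/(N+1)$, and truncation can only reduce it. The expectation in the lemma is thus at most
\begin{equation}\label{minsum}
\sum_L\pi_{s,J}(L)\sum_{A\in\mathcal G_L}\min\{\mu(A),2/\nu_L\}.
\end{equation}

We first bound $\nu_L$ from below. Let $\lceil n/2\rceil\le i\le n$, so that $h_n\le h_i\le s$ and $J_i\ge J$. For $j\le J_i$, the probability of $\{L_j=l\}$ is at most $e^{-h_ij^b(2^l-1)}$ under $\pi_{s,J}$. Under $\pi_{h_i,J_i}$ it is at least $(1-e^{-h_nj^b})$ times this quantity. Consequently
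\[
\nu_L\ge\frac{n\,\pi_{s,J}(L)}{2\Theta},\qquad\Theta:=\prod_{j\ge1}(1-e^{-h_nj^b})^{-1},
\]
and comparison with an integral gives $\ln\Theta\le h_n^{-1/b}\int_0^\infty|\ln(1-e^{-x^b})|\,dx$.

Next, let $l\ge1$ and let $t_I$ be the left endpoint of $I\in\mathcal I_l$. We have $\Eb u_j(\X)^2\le c_2$ and $\sum_I(1+t_I^2)^{-1}\le1+\pi2^l$. The Cauchy--Schwarz inequality with weights $1+t_I^2$ therefore gives
\[
\sum_{I\in\mathcal I_l}\Pb(u_j(\X)\in I)^{1/2}\le B^l
\]
for some $B=B(c_2)\ge2$. This also holds for $l=0$. By independence,
\[
\sum_L\pi_{s,J}(L)^{1/2}\sum_{A\in\mathcal G_L}\mu(A)^{1/2}\le\exp\sum_{j\ge1}\Psi(s^{1/b}j),
\]
where $\Psi(x)=\ln\big(1+\sum_{l\ge1}B^le^{-x^b(2^l-1)/2}\big)$. The function $\Psi$ decreases, is $O(\ln(1/x))$ at zero and is $O(e^{-x^b/2})$ at infinity. It is therefore integrable, and the sum in the exponent is at most $h_n^{-1/b}\int_0^\infty\Psi$.

Using $\min(x,y)\le\sqrt{xy}$, we find that \eqref{minsum} is at most
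\[
2n^{-1/2}\exp(C_1h_n^{-1/b})=2n^{-1/2}(n+1)^{C_1C_0^{-1/b}},
\]
with $C_1=C_1(b,c_2)$. It suffices to take $C_*=(4C_1)^b$.\hfill$\square$

\subsection{Proof of Theorem \ref{lowerA}}
All the lower bounds use the same random operator. A bar now denotes truncation to $[-1,1]$, and $\xi$ is a standard normal variable.

\begin{lem}\label{prior}
Let $D\ge3$ be an integer and $q\ge1$. There are a centred continuous Gaussian process $G$ on $\mathcal E$, with unit variance and covariance $\Gamma\ge0$, and a random function $f:\mathcal E\to[-1,1]$, such that:
\begin{itemize}
\item[(i)] $\delta f$ satisfies the H\"older condition of {\bf H2}, where $\delta=c_0(qD^b)^{-\beta/2}\le1$ and $c_0=c_0(c_1,\beta)>0$;
\item[(ii)] $\Pb(f(x)\ne\bar G(x))\le e^{-2D}$ for every $x$;
\item[(iii)] $\mu\{y:\Gamma(x,y)>e^{-q}\}\le e^{-D}$ for every $x$.
\end{itemize}
\end{lem}

\begin{lem}\label{few}
Let $(G_0,\dots,G_n)$ be a centred Gaussian vector with unit variances and correlations in $[0,1/(2T')]$, where $T'\ge1$. If $\widehat g$ is computed from at most $T'$ adaptively chosen values among $G_1,\dots,G_n$, then
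\[
\Pb(|\widehat g-\bar G_0|\ge1)\ge p_0:=\tfrac12\Pb(\xi\ge2\sqrt2).
\]
\end{lem}

Here and in the next two subsections, $(G,f)$ is independent of the curves and the seed, $r=\delta f$ and $Y=r(\X)$. Every realization satisfies {\bf H2}. Hence $\Rk(\widehat r\,)$ is at least the mean square error averaged over $(G,f)$.

Let $\widehat r\in\mathcal A_T$. Put
\[
M'=\lceil4T^{2\kappa+1}/p_0\rceil,\quad T'=TM',\quad q=\ln(2T'),\quad D=\lceil\alpha\ln n\rceil,
\]
where the absolute constant $\alpha\ge3$ is such that $2(n+1)^2e^{-D}\le p_0/4$ for all $n\ge3$.

We first choose the rounding errors. For each register $a$, independently, draw $M'$ variables equal to $\mathrm{sign}(w_{a,i})Y_i$ with probability $|w_{a,i}|$, $i\le n$, and to zero with the remaining probability. Their mean $\tilde Z_a$ is unbiased for the register and has variance at most $1/M'$. It is exact when the register is one response. Let the stored value be $\tilde Z_a$ if its error is at most $T^{-\kappa}$, and the exact average otherwise. For each outcome of the random numbers behind these draws, the errors are admissible.

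Compare $\widehat r$ with the run of the same algorithm that always receives $\tilde Z_a$. When this run reads a register for the first time, the draws for that register are independent of its past, given the data and the seed. By Chebyshev's inequality, the two runs differ with probability at most $T\cdot T^{2\kappa}/M'\le p_0/4$. The second run consults at most $T'$ responses.

By (ii), $f=\bar G$ at $\X,\X_1,\dots,\X_n$, except with probability at most $(n+1)e^{-2D}$. By (iii), the correlations of $G$ between these curves are all at most $1/(2T')$, except with probability at most $(n+1)^2e^{-D}$. When they are, apply Lemma \ref{few} to the second run fed with the responses $\delta\bar G(\X_i)$, conditionally on the curves, the seed and the drawn indices. We obtain
\[
\Pb\big(|\widehat r(\X)-r(\X)|\ge\delta\big)\ge p_0-p_0/4-p_0/4.
\]
Thus $\Rk(\widehat r\,)\ge p_0\delta^2/2$. Since $q\le C\ln T$ and $D\le C\ln n$, we have $\delta^2\ge c\psi_{n,T}$.\hfill$\square$

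\subsubsection{Proof of Lemma \ref{prior}}
Let $u=(u_1,\dots,u_D)$, $\rho^2=\min\{1,c_1/(2\pi e^3)\}$ and $v=\sqrt{2q/(\rho^2D)}\,u$. Let $g$ be the smooth centred Gaussian field on $\R^D$ with covariance $e^{-|z-z'|^2/2}$. Define
\[
G(x)=g(v(x)),\qquad f(x)=\inf_{z\in\R^D}\big\{\bar g(z)+6\sqrt D\,|z-v(x)|\big\}.
\]

(i) The function $f$ takes values in $[-1,1]$. As $|u(x)-u(y)|\le D^{b/2}\|x-y\|$, it is Lipschitz with constant $\ell=6\rho^{-1}(2qD^b)^{1/2}\ge1$. Hence $|f(x)-f(y)|\le2(\ell\|x-y\|)^\beta$, and we take $\delta=\ell^{-\beta}/2$.

(ii) If $|\nabla g|\le6\sqrt D$ on the unit ball around $v(x)$, the infimum is attained at $z=v(x)$. Indeed, outside this ball the penalty exceeds $2$. By stationarity, it remains to bound the supremum of $H(z,e)=\langle\nabla g(z),e\rangle$ over $|z|\le1$ and $|e|=1$.

The process $H$ has unit variance. With $\omega$ standard normal in $\R^D$, the spectral representation of $g$ gives
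\begin{align*}
\Eb[(H(z,e)-H(z',e'))^2]&=\Eb\big|\langle\omega,e\rangle\exp(\mathrm i\langle\omega,z\rangle)-\langle\omega,e'\rangle\exp(\mathrm i\langle\omega,z'\rangle)\big|^2\\
&\le2|e-e'|^2+6|z-z'|^2.
\end{align*}
We use two standard results \citep[Chapter 2]{AdT}. The Sudakov--Fernique inequality says that, among centred Gaussian processes, smaller increment variances give a smaller expected supremum. Comparing $H$ with $\sqrt2\langle\omega,e\rangle+\sqrt6\langle\omega',z\rangle$, where $\omega'$ is an independent copy of $\omega$, we get $\Eb\sup H\le4\sqrt D$. The Borell--TIS inequality says that $\Pb(\sup H>\Eb\sup H+t)\le e^{-t^2/2}$ for a process of unit variance. Take $t=2\sqrt D$.

(iii) The inequality $\Gamma(x,y)>e^{-q}$ means that $|u(x)-u(y)|<\rho\sqrt D$. The density of $u(\X)$ is at most $c_1^{-D/2}$, and a ball of radius $\rho\sqrt D$ has volume at most $(2\pi e\rho^2)^{D/2}$. The product of these bounds is at most $e^{-D}$.\hfill$\square$

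\subsubsection{Proof of Lemma \ref{few}}
Each index is a function of the values read before it. By induction on the number of reads, the conditional law of $G_0$ given the history is the same as if the set $I$ of indices had been fixed in advance. It is normal, with variance $1-\gamma^\top\Sigma_I^{-1}\gamma$, where $\Sigma_I$ is the covariance matrix of $(G_i)_{i\in I}$ and $\gamma$ is the vector of their covariances with $G_0$.

In each row of $\Sigma_I$, the off-diagonal entries sum to at most $1/2$. Hence $\|\Sigma_I^{-1}\|\le2$. Since $|\gamma|^2\le1/(4T')$, the conditional variance is at least $1/2$.

The conditional mean then has second moment at most $1/2$, so it lies in $[-1,1]$ with probability at least $1/2$. In that case, each of the events $\{\bar G_0=1\}$ and $\{\bar G_0=-1\}$ has conditional probability at least $\Pb(\xi\ge2\sqrt2)$. On one of them, $|\widehat g-\bar G_0|\ge1$.\hfill$\square$

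\subsection{Proof of Theorem \ref{lowerB}}
We record two consequences of Lemma \ref{prior}. First, $\Eb[\bar\xi\xi]=\Pb(|\xi|\le1)>0.68$. By (ii) and the Cauchy--Schwarz inequality, $\Eb[f(x)G(x)]\ge0.68-2e^{-D}\ge1/2$. Since $\Eb\|G\|_\mu^2=1$, it follows that
\begin{equation}\label{test}
\Rk(\widehat r\,)^{1/2}\ge\Eb\langle\delta f-\widehat r,G\rangle_\mu\ge\delta/2-\Eb\langle\widehat r,G\rangle_\mu.
\end{equation}
Second, for a fixed bounded $\varphi$, the variable $\langle\varphi,G\rangle_\mu$ is centred normal with variance $\sigma(\varphi)^2=\iint\varphi(x)\varphi(y)\Gamma(x,y)\,\mu(dx)\mu(dy)$. By (iii),
\begin{equation}\label{sd}
\sigma(\varphi)\le e^{-q/2}\int|\varphi|\,d\mu+e^{-D/2}\sup|\varphi|.
\end{equation}

Take $q=\alpha\ln W$ and $D=\lceil\alpha\ln S\rceil$, with $\alpha\ge5$ to be chosen. Condition on $\X_1,\dots,\X_n$ and the seed, which fixes the catalogue. We may discard its elements that are not bounded by $W$. Let $\Xi$ be the maximum of $|\langle\varphi,G\rangle_\mu|/\sigma(\varphi)$ over the catalogue, with $0/0=0$. The usual bound for Gaussian maxima gives $\Eb\,\Xi\le\sqrt{2\ln2^{W+1}}\le2\sqrt W$.

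Whatever pieces are chosen, \eqref{sd} gives
\[
\langle\widehat r,G\rangle_\mu\le\Xi\sum_a\sigma(\varphi_a)\le\Xi\,W\big(W^{-\alpha/2}+S^{1-\alpha/2}\big).
\]
As $S\ge W$, we get $\Eb\langle\widehat r,G\rangle_\mu\le4W^{(5-\alpha)/2}$.

On the other hand, $\ln S\le W$ implies $\delta\ge c_0(2\alpha W)^{-(b+1)/2}$. We can therefore fix $\alpha$ so that $4W^{(5-\alpha)/2}\le\delta/4$ for every $W\ge2$. Then \eqref{test} yields $\Rk(\widehat r\,)\ge\delta^2/16$, which is the claim.\hfill$\square$

\subsection{Proof of Theorem \ref{lowerK}}
Take $q=\ln(200\ln(3Q))$ and $D=\lceil12\ln n\rceil$, and condition on $\X_1,\dots,\X_n$ and the seed. Let $w_i^\theta$ be the weights of rule $\theta\le Q$. Since $|Y_i|\le\delta$,
\[
\langle\widehat r,G\rangle_\mu\le\delta\max_\theta\Xi_\theta,\qquad\Xi_\theta:=\sum_i|\langle w_i^\theta,G\rangle_\mu|.
\]
By \eqref{sd}, $\sum_i\sigma(w_i^\theta)\le\sigma_0:=e^{-q/2}+n^{-5}$. Convexity of the exponential gives $\Eb\exp(t\Xi_\theta/\sigma_0)\le\Eb e^{t|\xi|}\le2e^{t^2/2}$ for $t>0$. Hence
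\[
\Eb\max_\theta\Xi_\theta\le\sigma_0\sqrt{2\ln(2Q)}\le\tfrac1{10}+n^{-5}\sqrt{2\ln(2n)}\le\tfrac14.
\]
By \eqref{test}, $\Rk(\widehat r\,)\ge\delta^2/16$. It remains to note that $q\le C\ln\ln(3Q)$.\hfill$\square$

\subsection{Proof of Corollary \ref{trade}}
The lower bounds are Theorem \ref{lowerA}, and Theorem \ref{lowerB} with $S=n^\kappa$ and $W=T^\kappa$. The latter applies because $\kappa\ln n\le\kappa T\le T^\kappa$.

The estimator $r_n^{[T]}$ belongs to $\mathcal A_T$. Errors of size $T^{-\kappa}$ in its registers change it by at most $\Lambda T^{-\kappa}\le T^{-b-1}$. As $T\ge\ln n$, the bound of Theorem \ref{upper} is preserved.

For $\mathcal B_T$, round the truncated means to multiples of $T^{-\kappa}$ in $[-1,1]$, which has the same negligible effect. Given the curves and the seed, each nonempty register contributes to \eqref{est} a fixed function of $\chi$ times its rounded mean. This gives at most $n$ pieces, from a catalogue of size at most $3nT^\kappa\le2^{T^\kappa}$. At each $\chi$, at most $T$ of them are nonzero, and their absolute values sum to at most $\Lambda\le T$.

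The last two assertions follow from the case $T=n$, since $\mathcal A_n$ contains all estimators and $\psi_{n,T}/\psi_{n,n}=(\ln n/\ln T)^\beta$.\hfill$\square$

\subsection{Proof of Corollary \ref{pca}}
Let $\Sigma$ be the covariance operator of $\X$, and $\widehat\Sigma$ its empirical version, with eigenvalues $\widehat\lambda_1\ge\widehat\lambda_2\ge\cdots$. The Hilbert--Schmidt norm $\Delta$ of $\widehat\Sigma-\Sigma$ satisfies $\Eb\Delta\le Cn_0^{-1/2}$. Put $d=J_n$. We show that, given the pilot sample, the mean square error is at most
\begin{equation}\label{pilot}
C\psi_{n,T}+C\Lambda^2d^b\Delta.
\end{equation}
This is enough, since the last term has expectation at most $CT^{1/9-1/8}(\ln n)^{-b}\le C\psi_{n,T}$.

If $\Delta>c_1d^{-b}/4$, then \eqref{pilot} holds because $|r_n^{[T]}-r|\le\Lambda+1\le2\Lambda$. Assume the contrary. Weyl's inequality gives $c_1j^{-b}/2\le\widehat\lambda_j\le2c_2j^{-b}$ for $j\le d$.

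Let $V:\R^d\to\mathcal E$ be the isometry given by the first $d$ empirical eigenvectors. The estimator sees a curve only through $\zeta=V^*\X$, whose law is $\mu_1=\mathcal N(0,V^*\Sigma V)$. Let $\mu_0=\mathcal N(0,\mathrm{diag}(\widehat\lambda_j)_{j\le d})$. After standardizing the coordinates by $\mu_0$, the two covariance matrices differ by at most $\Delta/\widehat\lambda_d\le1/2$ in Hilbert--Schmidt norm. The formula for the Gaussian Kullback divergence and Pinsker's inequality give
\[
\eta:=|\mu_1-\mu_0|(\R^d)\le Cd^b\Delta.
\]

Gaussian conditioning gives $\X=F\zeta+\X'$, with $\X'$ independent of $\zeta$ and
\[
F=V+(I-VV^*)(\Sigma-\widehat\Sigma)V(V^*\Sigma V)^{-1},\qquad\|F\|\le2.
\]
The covariance of $\X'$ is dominated by that of $(I-VV^*)\X$, so its operator norm is at most $\widehat\lambda_d+\Delta\le Cd^{-b}$. The regression function of $Y$ on $\zeta$ is $r_1(z)=\Eb\,r(Fz+\X')$. It is bounded by $1$ and $\beta$-H\"older with constant $2$. The Gaussian Poincar\'e inequality for $\X'$, with the Lipschitz approximation used in Lemma \ref{approx}, gives
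\[
\Eb[(r(\X)-r_1(\zeta))^2]\le Cd^{-b\beta}\le C\psi_{n,T}.
\]

Under $\mu_0$ the coordinates are independent, so the proof of Theorem \ref{upper} applies to $r_1$. Define $\tilde r$ there with the cell means under $\mu_0$. Passing to the true law $\mu_1$ has three effects.
\begin{itemize}
\item The integral of $(\tilde r-r_1)^2$ increases by at most $(\Lambda+1)^2\eta$.
\item The sum \eqref{minsum} increases by at most $\eta$.
\item The registers estimate the means $m_1(A)$ of $r_1$ under $\mu_1$, in place of its means $m_0(A)$ under $\mu_0$. Since
\[
\mu_1(A)\,(m_1(A)-m_0(A))=\int_A(r_1-m_0(A))\,d(\mu_1-\mu_0),
\]
we have $\sum_A\mu_1(A)(m_1(A)-m_0(A))^2\le4\eta$ for every grid.
\end{itemize}
By Minkowski's inequality, these effects add at most $C\Lambda^2\eta$ to the bound. This proves \eqref{pilot}.\hfill$\square$

\end{document}
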